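# Spectral State Space Models Beyond Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many fixed convolutional filters are needed to represent a linear dynamical system over a horizon $L$. Agarwal, Suo, Chen and Hazan [ASCH23] showed that their Spectral Transform Unit (STU) reaches error $\varepsilon$ with $O(\log L\,\log(L/\varepsilon))$ filters when the transition matrix $A$ is symmetric. We remove the symmetry assumption without changing the architecture or its filters. For every $A$ with $\|A\|\le1$, it suffices to use $O((1+\chi)\log L\,\log(L/\varepsilon))$ filters, where $\chi\le\|A-A^\top\|/(1-\|A\|+1/L)$. The hidden dimension plays no role, and $A$ need not be diagonalizable.

We also find the optimal number of filters, including its leading constant. For systems with damping angle $\gamma$, where $\gamma=\pi/2$ is the symmetric case, it is
$$(1+o(1))\,\frac{2}{\pi\gamma}\,\log L\,\log\frac{\sqrt L}{\varepsilon},$$
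provided $1/\gamma$ and $\log(1/\varepsilon)$ are $L^{o(1)}$. The lower bound holds even for state space models whose dynamics are fitted to the target. The STU is within a factor $5+o(1)$ of this optimum for all these angles at once.

## 1 Introduction

Sequence models that retain information over long horizons are often built from linear dynamical systems (LDS), as in the state space models of [GGR21]. An LDS maps inputs $u_t$ to outputs $y_t$ by
$$x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad x_0=0. \tag{1}$$

**Memory and oscillation in an LDS.** An input from $i$ steps ago reaches the output through $CA^iB$. An eigenvalue of modulus $1-\delta$ therefore carries information for about $1/\delta$ steps. If it is not real, it also oscillates during that time. Symmetric systems can have arbitrarily long memory, but they cannot describe even a damped oscillator.

**Spectral filtering and symmetry.** Spectral filtering [HSZ17] avoids learning $A$. It convolves the input with a few fixed filters and learns a linear readout. The filters are the principal components of the responses of real eigenvalues. The STU of [ASCH23] turns this method into a neural layer, and the main theorem of that paper shows that the layer approximates every symmetric LDS. Its authors report experiments suggesting that symmetry costs little in practice, and they leave asymmetric systems to future work.

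**Why should real filters capture complex eigenvalues?** The error made on an eigenvalue $z$ is an analytic function of $z$. It is exponentially small on $[-1,1]$ and polynomially bounded on the unit disc. Hence it is also exponentially small in between, at a rate set by harmonic measure. We show that this loss of rate is unavoidable: to first order, it is the same for every filter bank.

### 1.1 Our Contributions

Our main result, Theorem 3.1, bounds the error of the unmodified STU on every system with $\|A\|\le1$. For symmetric systems it asymptotically doubles the exponential rate of [ASCH23].

Theorem 4.1 constructs a bank of real filters that attains the count displayed in the abstract. Theorem 4.2 proves the matching lower bound for fixed filters, for learned linear state space models, and for any model whose parameters depend continuously on the system. To our knowledge the leading constant is new even for symmetric systems.

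**Main consequence for spectral models.** The cost of asymmetry is governed by the ratio of oscillation to damping. A vanishing spectral gap remains harmless as long as this ratio is bounded. The STU adapts to the ratio without knowing it.

### 1.2 Related work

**Spectral filtering.** Our starting points are [HSZ17, ASCH23]. Ran-Milo, Assos and Hazan [RAH26] give an $O(\log L\log(L/\varepsilon))$ filter count for stable systems that are diagonalizable over the reals. Earlier treatments of complex eigenvalues change the predictor. The guarantee of [HLS+18] depends polynomially on the hidden dimension. The spectral filtering theorem of [MH25] uses new filters and requires eigenvalue arguments of at most $L^{-1/3}$. The Slepian filters of [HM26] cover a wedge of the disc, and their number grows linearly in $L$ for a fixed wedge.

**Prediction from observed outputs.** More is possible if the predictor sees the true past outputs. Marsden and Hazan [MH26] obtain logarithmic memory for diagonalizable systems whose spectrum avoids a wedge. The predictor of [RAH26] handles $k$ exceptional eigenvalues with $\tilde O(k)$ parameters, and that paper shows $k$ filters to be necessary. See also [DBH25]. A layer inside a network sees only its inputs, so these guarantees do not apply to it. Theorem 4.2 shows that the two settings differ already for symmetric systems.

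**Rational approximation.** For sectorial kernels, the order $\log L\log(1/\varepsilon)$ is known from fast convolution quadrature [SLL06], which uses complex exponentials on contours adapted to the sector. That result does not concern the STU filters and gives no lower bound. For power-law kernels, Song [Son26] gives upper and lower bounds on the state dimension, the latter through Hankel rank.

Our tools are classical. Fisher and Micchelli [FM80] related widths to Blaschke products, and fixed-pole orthonormal bases are surveyed in [HVW05]. Our eigenvalue estimate uses Zolotarev's bound in the manner of Beckermann and Townsend [BT17]. A pole density that is linear on a logarithmic scale is the tapering of Trefethen, Nakatsukasa and Weideman [TNW21], and real poles are used on sectors in [HHT23]. The Borsuk–Ulam argument is from [DHM89].

## 2 Preliminaries

Throughout, $L\ge2$, logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. System matrices are real. Sequences $u_t,y_t,\hat y_t$ vanish for $t\le0$, and vectors in $\mathbb R^L$ are indexed from $0$.

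**Filter banks.** A bank of $K$ filters $\psi_1,\dots,\psi_K\in\mathbb R^L$ with readout matrices $M_k$ outputs
$$\hat y_t=\sum_{k=1}^K M_k\sum_{i=0}^{t-1}\psi_k(i)\,u_{t-i}. \tag{2}$$
The matrices may depend on the target system. The filters may not.

**The Spectral Transform Unit.** Let $\mu(\alpha)=(\alpha-1)(1,\alpha,\dots,\alpha^{L-1})^\top$ and $Z=\int_0^1\mu(\alpha)\mu(\alpha)^\top d\alpha$. Write $\sigma_1\ge\dots\ge\sigma_L>0$ for the eigenvalues of $Z$ and $\phi_k$ for its orthonormal eigenvectors. With $U^\pm_{t,k}=\sum_{i=0}^{t-1}(\pm1)^i\phi_k(i)u_{t-i}$, the STU of order $K\le L$ is
$$\hat y_t=\hat y_{t-2}+\sum_{i=1}^3M^u_iu_{t+1-i}+\sum_{k=1}^K\sigma_k^{1/4}\left(M^{\phi+}_kU^+_{t-2,k}+M_k^{\phi-}U^-_{t-2,k}\right). \tag{3}$$
Unrolling the recursion shows that this is a bank of $2K+3$ filters. The bound we improve is the following.

**Theorem 2.1** ([ASCH23, Theorem 3.1]). *If $A$ is symmetric and $\|A\|\le1$, then some STU of order $K$ satisfies, for all $t\le L$ and all inputs with $\|u_t\|\le a$,*
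$$\|y_t-\hat y_t\|\le 2\cdot10^6\,\|B\|_{\rm col}\|C\|_{\rm col}\,a\,L^3\exp\Big(-\frac{\pi^2K}{4\log L}\Big).$$

Here $\|\cdot\|_{\rm col}$ is the largest column norm. The statement in [ASCH23] squares the left side, while its proof ends with the form above. We compare with the form above, which has the faster rate in $K$. We do not use this theorem.

**Measuring asymmetry.** The numerical range of $A$ is $W(A)=\{v^*Av: v\in\mathbb C^d,\ \|v\|=1\}$. Crouzeix and Palencia [CP17] proved that every polynomial $f$ satisfies
$$\|f(A)\|\le(1+\sqrt2)\max_{W(A)}|f|. \tag{4}$$
For $\|A\|\le1$, define
$$\chi(A)=\max_{z\in W(A)}\frac{2|\operatorname{Im}z|}{1-|z|+1/L}\ \le\ \frac{\|A-A^\top\|}{1-\|A\|+1/L}.$$

For sharp constants we use the convex lenses
$$\Lambda_\gamma=\{z:\ |z|\le1,\ \ 2\sin\gamma\,|\operatorname{Im}z|\le\cos\gamma\,(1-|z|^2)\},\qquad 0<\gamma\le\pi/2 .$$
The boundary of $\Lambda_\gamma$ meets the unit circle at $\pm1$, at the *damping angle* $\gamma$. We have $\Lambda_{\pi/2}=[-1,1]$, and the lenses fill the open disc as $\gamma\to0$.

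Call $A$ *$(\gamma,\kappa)$-sectorial* if $\|f(A)\|\le\kappa\max_{\Lambda_\gamma}|f|$ for all polynomials $f$. By Taylor expansion, the inequality then holds for all $f$ analytic near the closed disc. There are three basic examples.

- A normal matrix with eigenvalues in $\Lambda_\gamma$ has $\kappa=1$.
- A matrix $S\Sigma S^{-1}$, with $\Sigma$ diagonal with entries in $\Lambda_\gamma$, has $\kappa=\|S\|\|S^{-1}\|$.
- Any matrix with $W(A)\subseteq\Lambda_\gamma$ has $\kappa=1+\sqrt2$, by (4).

The last class contains the bilinear discretization $A=(I-hQ)(I+hQ)^{-1}$ of $\dot x=-Qx$, for every step $h>0$, whenever $W(Q)$ lies in the sector $|\arg z|\le\pi/2-\gamma$. Indeed, a unit vector $v=(I+hQ)x$ satisfies $|\operatorname{Im}v^*Av|=2h|\operatorname{Im}x^*Qx|$ and $1-\|Av\|^2=4h\operatorname{Re}x^*Qx$. As $h\to0$, the spectral gap of $A$ vanishes while $\gamma$ stays fixed.

## 3 The Spectral Transform Unit on Asymmetric Systems

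The layer in the following theorem is exactly (3).

**Theorem 3.1.** *Let $1\le K\le L$, and let $(A,B,C,D)$ be an LDS of any dimensions. There are STU matrices $M^u_i,M_k^{\phi\pm}$ such that the following hold for all $t\le L$ and all inputs with $\|u_t\|\le a$.*

*(a) If $\|A\|\le1$, then*
$$\|y_t-\hat y_t\|\le20\,\|B\|\|C\|\,a\,L^{5/2}\exp\Big(-\frac{K}{(1+\chi(A))\log(8L)}\Big).$$

*(b) If $A$ is $(\gamma,\kappa)$-sectorial, then*
$$\|y_t-\hat y_t\|\le8\kappa\,\|B\|\|C\|\,a\,L^{5/2}\exp\Big(-\frac{\pi\gamma K}{\log(8L)}\Big).$$

Thus, when $\|B\|\|C\|a\le1$, order $K=O((1+\chi)\log L\log(L/\varepsilon))$ gives error $\varepsilon$. The proof is in Appendix B.

**Remark 3.2.** The symmetric case of Theorem 3.1 is $\gamma=\pi/2$, $\kappa=1$. Compared with Theorem 2.1, the rate $\pi^2/(4\log L)$ becomes $\pi^2/(2\log(8L))$, and the factor $2\cdot10^6L^3$ becomes $8L^{5/2}$. We use operator norms because column norms cannot give a dimension-free bound: summing $d$ copies of a scalar system multiplies the best error by $d$, but the product of column norms by at most $\sqrt d$.

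## 4 The Optimal Number of Filters

Let $0<\varepsilon\le1$. Define $N(L,\varepsilon,\gamma)$ as the size of the smallest bank (2) that approximates every system with $W(A)\subseteq\Lambda_\gamma$ and $\|B\|\|C\|\le1$ to error $\varepsilon$, for all $t\le L$ and all inputs with $\|u_t\|\le1$. Put
$$\Delta=\log\frac{10\log(L/\varepsilon)}{\gamma},\qquad K_\pm=\frac2{\pi\gamma}\,\big(\log L\pm3\Delta\big)\Big(\log\frac{\sqrt L}\varepsilon\pm9\Delta\Big)\pm4 .$$
In this section we assume $\log L\ge20\Delta$.

**Theorem 4.1.** *There is an explicit bank of at most $K_+$ real filters, depending only on $L,\varepsilon,\gamma$, with the following property. For every system with $(\gamma,\kappa)$-sectorial $A$, some readout satisfies*
$$\|y_t-\hat y_t\|\le\tfrac16\,\kappa\,\|B\|\|C\|\,a\,\varepsilon$$
*for all $t\le L$ and all inputs with $\|u_t\|\le a$. One filter is the unit impulse, with readout $D$. The others have $\|\psi_k\|\le e$ and $\|M_k\|\le\kappa\|B\|\|C\|\sqrt L$.*

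Simple systems already force the same count. Let $\mathcal N_\gamma$ consist of the systems with one input, one output, $D=0$, $\|B\|\|C\|\le1$, and a normal matrix $A$ with eigenvalues in $\Lambda_\gamma$. Say that a model *fails* on a system if some input with $|u_t|\le1$ gives $|y_L-\hat y_L|>\varepsilon$.

**Theorem 4.2.** *Let $K\le K_-$.*

*(a) For every bank of $K$ filters, there is a system in $\mathcal N_\gamma$ on which every readout fails.*

*(b) There is a single system in $\mathcal N_\gamma$ on which every real LDS of hidden dimension $K$ fails.*

*(c) Take any family of sequence-to-sequence maps indexed by $\mathbb R^K$. Assign a parameter to each system in $\mathcal N_\gamma$, as a continuous function of $(CA^iB)_{i<L}$. Then the assigned map fails on some system.*

The proofs are in Appendices C and D.

**Corollary 4.3.** *We have*
$$N(L,\varepsilon,\gamma)=\Big(1+O\Big(\frac{\Delta}{\log L}\Big)\Big)\,\frac{2}{\pi\gamma}\,\log L\,\log\frac{\sqrt L}{\varepsilon},$$
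*with an absolute implied constant. If $\Delta=o(\log L)$, the STU achieves error $\varepsilon$ on the same class with at most $(5+o(1))N$ filters. If also $\log(1/\varepsilon)/\log L\to\infty$, it needs only $(1+o(1))N$.*

*Proof.* Theorem 4.1 with $\kappa=1+\sqrt2$ gives $N\le K_+$. The numerical range of a normal matrix is the convex hull of its eigenvalues, so Theorem 4.2(a) gives $N>K_-$. For the STU, apply Theorem 3.1(b) with $K=\lceil\log(8L)\log(20L^{5/2}/\varepsilon)/(\pi\gamma)\rceil$ and count $2K+3$ filters. ∎

In particular, the constant $\pi\gamma$ in Theorem 3.1(b) cannot be increased, whatever filters are used. Systems in $\mathcal N_\gamma$ have $\|A\|\le1$ and $\chi\le2\cot\gamma$. So the count $(1+\chi)\log L\log(L/\varepsilon)$ from Theorem 3.1(a) also has the optimal order when $\chi$ and $\log(1/\varepsilon)$ are $L^{o(1)}$.

## 5 Conclusion

The filters of the STU were derived from symmetric systems, yet they represent asymmetric ones at the best possible exponential rate. For the worst system of a given damping angle, fitting the dynamics does not lower even the leading constant in the number of states.

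These are results about representation. As in Theorem 2.1, the statement of Theorem 3.1 does not bound the readout matrices. Theorem 4.1 does bound them, for a different bank. Theorem 3.1 holds at every horizon, but the lower-order terms in Section 4 are not optimized and are small only for very large $L$. We have not tested the new bank experimentally.

## A Blaschke products and strip coordinates

Set $\rho=1-1/L$. Then $\rho^{-i}\le e$ for $0\le i<L$.

**Blaschke products.** For $\alpha_1,\dots,\alpha_n$ in the open disc, let
$$b(w)=\prod_{j=1}^n\frac{w-\alpha_j}{1-\bar\alpha_jw}=\sum_{i\ge0}b_iw^i.$$
Since $|b|=1$ on the unit circle, convolution with $(b_i)$ is an isometry of $\ell_2$. Hardy's inequality [Dur70] states that $\sum_i|f_i|/(i+1)$ is at most $\pi$ times the mean of $|f|$ on the circle, for $f=\sum f_iw^i\in H^1$. The mean of $|b'|$ is $n$, so
$$|b_0|\le1,\qquad\sum_{i\ge1}|b_i|\le\pi n. \tag{5}$$

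Suppose now that the zeros are real. Define the Takenaka–Malmquist functions and the associated filters by
$$v_k(w)=\frac{\sqrt{1-\alpha_k^2}}{1-\alpha_kw}\prod_{j<k}\frac{w-\alpha_j}{1-\alpha_jw}=\sum_{i\ge0}v_{k,i}w^i,\qquad\psi_k(i)=\rho^{-i}v_{k,i}\quad(i<L).$$
Each sequence $(v_{k,i})_i$ has unit $\ell_2$ norm. A single factor $\beta(w)=(w-\alpha)/(1-\alpha w)$ satisfies
$$1-\beta(z)\beta(w)=\frac{(1-\alpha^2)(1-zw)}{(1-\alpha z)(1-\alpha w)}.$$
Telescoping over the factors gives
$$\frac1{1-zw}-\sum_kv_k(z)v_k(w)=\frac{b(z)b(w)}{1-zw}.$$
Replace $z$ by $\rho z$ and compare coefficients of $w^i$. For $i<L$ we obtain
$$z^i-\sum_kv_k(\rho z)\psi_k(i)=\rho^{-i}\,b(\rho z)\sum_{j=0}^ib_{i-j}(\rho z)^j. \tag{6}$$

**Strip coordinates.** Write a point of the open disc as $z=\tanh(\zeta/2)$, with $\zeta=x+i\theta$ and $|\theta|<\pi/2$. Then $e^\zeta=(1+z)/(1-z)$, and
$$\tan\theta=\frac{2\operatorname{Im}z}{1-|z|^2},\qquad1-|z|^2=\frac{2\cos\theta}{\cosh x+\cos\theta}.$$
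Thus $\Lambda_\gamma\setminus\{\pm1\}$ is the strip $|\theta|\le\pi/2-\gamma$. On this strip,
$$1-|z|\ge\frac\gamma\pi e^{-|x|},\qquad1-|z|^2\le4e^{-|x|}. \tag{7}$$
For two points $z,z'$ of the disc,
$$\Big|\frac{z-z'}{1-\bar z'z}\Big|^2=\Big|\frac{e^\zeta-e^{\zeta'}}{e^\zeta+e^{\bar\zeta'}}\Big|^2=\frac{\cosh(x-x')-\cos(\theta-\theta')}{\cosh(x-x')+\cos(\theta+\theta')}. \tag{8}$$

Define $g_s(t)=\operatorname{artanh}(\sin s/\cosh t)$ for $|s|\le\pi/2$. For $|s|<\pi/2$,
$$\partial_sg_s(t)=\frac{\cos s\cosh t}{\sinh^2t+\cos^2s}\ge0.$$
The substitution $\sinh t=v\cos s$ shows that this derivative has integral $\pi$ over $t\in\mathbb R$. It also bounds the first absolute moment by $\int|\operatorname{arsinh}v|/(1+v^2)\,dv=\int|t|/\cosh t\,dt\le4$. Hence, for $s'\le s$,
$$\int_{\mathbb R}(g_s-g_{s'})=\pi(s-s'),\qquad\int_{\mathbb R}|t|\,(g_s-g_{s'})\,dt\le4(s-s'). \tag{9}$$

## B Proof of Theorem 3.1

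Put $q=\exp(-\pi^2K/(2\log(8L)))$ and $R=1+1/L$. We need two lemmas, which are proved in Section B.1.

**Lemma B.1.** $\sum_{k>K}\sigma_k\le16q^2$.

**Lemma B.2.** *Let $f$ be a polynomial with $|f|\le S$ on $|z|\le R$ and $|f|\le m\le S$ on $[-1,1]$. Then $|f(z)|\le S(m/S)^\omega$ in each of the following cases:*

*(a) $|z|\le1$, $\ 2|\operatorname{Im}z|\le\chi(R-|z|)$, and $\omega=1/(4(1+\chi))$;*

*(b) $z\in\Lambda_\gamma$ and $\omega=2\gamma/\pi$.*

**The parameters.** Let $\nu(z)=(z^2-1)(1,z,\dots,z^{L-1})^\top$ and $J=\operatorname{diag}((-1)^i)$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{\phi_k,J\phi_k:k\le K\}$. Choosing a basis among these spanning vectors gives real polynomials $p_k^\pm$ with
$$P\nu(z)=\sum_{k\le K}\big(p_k^+(z)\phi_k+p_k^-(z)J\phi_k\big).$$
Let $r(z)=(I-P)\nu(z)$. Its coordinates $r_i$ are real polynomials of degree at most $L+1$. Set
$$M_1^u=CB+D,\quad M_2^u=CAB,\quad M_3^u=-D,\quad M_k^{\phi\pm}=\sigma_k^{-1/4}\,Cp_k^\pm(A)B.$$

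As in [ASCH23], unrolling (1) gives
$$y_t-y_{t-2}=(CB+D)u_t+CABu_{t-1}-Du_{t-2}+\sum_{i=0}^{t-3}C(A^2-I)A^iBu_{t-2-i}.$$
Subtracting (3), the error $\delta_t=y_t-\hat y_t$ satisfies
$$\delta_t-\delta_{t-2}=\sum_{i=0}^{t-3}Cr_i(A)Bu_{t-2-i}.$$
The right side is zero for $t\le2$. Therefore
$$\|\delta_t\|\le\frac L2\,\|B\|\|C\|\,a\sum_{i<L}\|r_i(A)\|. \tag{10}$$

**The residual on the real line.** For $\alpha\in[0,1]$ we have $\nu(\alpha)=(1+\alpha)\mu(\alpha)$ and $\nu(-\alpha)=J\nu(\alpha)$. So both $\|r(\alpha)\|$ and $\|r(-\alpha)\|$ are at most twice the distance from $\mu(\alpha)$ to $\operatorname{span}(\phi_1,\dots,\phi_K)$. Integrating and applying Lemma B.1,
$$\int_{-1}^1\|r(\alpha)\|^2d\alpha\le8\sum_{k>K}\sigma_k\le128q^2.$$

A polynomial $f$ of degree at most $n$ satisfies $\max_{[-1,1]}|f|^2\le\frac{(n+1)^2}2\int_{-1}^1|f|^2$. This follows by expanding $f$ in Legendre polynomials and applying Cauchy–Schwarz. With $m_i=\max_{[-1,1]}|r_i|$, we get $\sum_im_i^2\le64(L+2)^2q^2$. Hence
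$$\sum_{i<L}m_i\le16L^{3/2}q. \tag{11}$$

**The residual at $A$.** For $|z|\le R$,
$$|r_i(z)|\le\|\nu(z)\|\le(1+R^2)\,e\sqrt L\le S:=16\sqrt L.$$
In case (b) of the theorem, Lemma B.2(b) gives $\|r_i(A)\|\le\kappa S(m_i/S)^\omega$. In case (a), Lemma B.2(a) and (4) give the same bound with $\kappa=1+\sqrt2$ and the corresponding $\omega$. By concavity of $x\mapsto x^\omega$ and (11),
$$\sum_{i<L}\|r_i(A)\|\le\kappa SL\Big(\frac{\sum_im_i}{SL}\Big)^\omega\le16\kappa L^{3/2}q^\omega.$$
Now (10) gives $\|\delta_t\|\le8\kappa\|B\|\|C\|aL^{5/2}q^\omega$. This is part (b). Part (a) follows because $8(1+\sqrt2)<20$ and $\pi^2/8>1$. ∎

### B.1 Proofs of Lemmas

*Proof of Lemma B.1.* We use Zolotarev's bound [BT17, Section 3]. For $T>1$ there are $s_1,\dots,s_K\in[1,T]$ with
$$\max_{s\in[1,T]}\prod_j\Big|\frac{s-s_j}{s+s_j}\Big|\le2\exp\Big(-\frac{\pi^2K}{2\log(4T)}\Big).$$
Take $T=2L-1$ and substitute $s=(1+z)/(1-z)$, which maps $[0,\rho]$ onto $[1,T]$. The product becomes the modulus of a Blaschke product $b$ with $K$ real zeros, and $|b|\le2q$ on $[0,\rho]$.

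Let $V$ be the span of the filters $\psi_k$ associated with $b$. For $\alpha\in[0,1]$, identity (6) and the isometry property give
$$\operatorname{dist}(\mu(\alpha),V)\le(1-\alpha)\,\frac{e\,|b(\rho\alpha)|}{\sqrt{1-\rho^2\alpha^2}}\le2eq\sqrt{1-\alpha}.$$
Among subspaces of dimension at most $K$, the top eigenspace of $Z$ minimizes $\int_0^1\operatorname{dist}(\mu(\alpha),V)^2d\alpha$, and the minimum is $\sum_{k>K}\sigma_k$. This sum is therefore at most $2e^2q^2\le16q^2$. ∎

*Proof of Lemma B.2.* The claim is immediate for real $z$. By symmetry, assume $\operatorname{Im}z>0$.

For (b), apply the three-lines theorem to $f(\tanh(\zeta/2))$ on $0\le\theta\le\pi/2$. It gives $|f(z)|\le S(m/S)^{1-2\theta/\pi}$, and $1-2\theta/\pi\ge2\gamma/\pi$ on $\Lambda_\gamma$.

For (a), write $z=R\tanh(\zeta/2)$ and let $X=\log(2L+1)$. The function $F(\zeta)=f(R\tanh(\zeta/2))$ is bounded by $S$ on $0\le\theta\le\pi/2$ and by $m$ on $[-X,X]$. The two-constants theorem [Ran95] gives $|F(\zeta)|\le S(m/S)^{\omega'}$, where $\omega'$ is the harmonic measure of $[-X,X]$ at $\zeta$ in this strip.

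Since $|z|\le1$, we have $|x|\le X$. So $[-X,X]$ contains an interval of length $X$ with endpoint $x$. Integrating the Poisson kernel of the strip over that interval,
$$\omega'\ge\frac1\pi\int_0^X\frac{\sin2\theta}{\cosh2t-\cos2\theta}\,dt=\frac1\pi\arctan(\tanh X\cot\theta).$$
Here $\tanh X\ge12/13$, and
$$\cot\theta=\frac{R^2-|z|^2}{2R\operatorname{Im}z}\ge\frac{R-|z|}{2\operatorname{Im}z}\ge\frac1\chi.$$
Using $\arctan t\ge t/(1+t)$, we obtain $\omega'\ge\frac{12}{13\pi(1+\chi)}\ge\frac1{4(1+\chi)}$. ∎

## C Proof of Theorem 4.1

In this appendix and the next, write $\ell=\log L$ and $\lambda=\log(L/\varepsilon)$. The hypothesis $\ell\ge20\Delta$ and the definition of $\Delta$ give
$$\lambda\ge\ell\ge20\Delta,\qquad e^\Delta=10\lambda/\gamma\ge6\lambda,\qquad\Delta\ge\log6.$$
(The case $L=2$ is excluded by the hypothesis, so $\lambda\ge1$.)

Define
$$\eta(x)=\frac{\log(1/\varepsilon)+8\Delta+|x|}{\pi\gamma},\qquad X=\ell+2\Delta.$$
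Let $\xi_1,\dots,\xi_n$ be the points of $[-X,X]$ at which $\int_0^\xi\eta$ is an integer. Let $b$ have the real zeros $\tanh(\xi_j/2)$. Then
$$n\le1+\int_{-X}^X\eta=1+\frac2{\pi\gamma}(\ell+2\Delta)\Big(\log\frac{\sqrt L}\varepsilon+9\Delta\Big).$$
In particular $n+1\le K_+$. Also $n\le1+\lambda^2/\gamma$, so $1+\pi n\le e^{2\Delta}$.

**Lemma C.1.** *If $z\in\Lambda_\gamma$ and $|z|\le\rho$, then $|b(z)|\le\varepsilon e^{-4\Delta}(1-|z|)$.*

The bank consists of the unit impulse, with readout $D$, and the filters $\psi_k$ of Appendix A, with readouts $M_k=Cv_k(\rho A)B$. We have $\|\psi_k\|\le e$. By Cauchy–Schwarz, $|v_k(z)|\le(1-|z|^2)^{-1/2}\le\sqrt L$ for $|z|\le\rho$. This gives the bound on $\|M_k\|$.

Evaluate (6) at $A$ and apply (5):
$$\sum_{i<L}\Big\|CA^iB-\sum_kM_k\psi_k(i)\Big\|\le e\,(1+\pi n)\,\|B\|\|C\|\sum_{j<L}\|b(\rho A)(\rho A)^j\|.$$
The lens is convex and contains $0$, so $\rho\Lambda_\gamma\subseteq\Lambda_\gamma$. Lemma C.1 therefore gives
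$$\|b(\rho A)(\rho A)^j\|\le\kappa\varepsilon e^{-4\Delta}\max_{0\le r\le1}(1-r)r^j\le\frac{\kappa\varepsilon e^{-4\Delta}}{j+1}.$$
Finally, $e\sum_{j<L}\frac1{j+1}\le e(1+\ell)\le e^\Delta$. The output error is thus at most $\kappa\|B\|\|C\|a\varepsilon e^{-\Delta}$, and $e^{-\Delta}\le1/6$. ∎

### C.1 Proof of Lemma C.1

Since $|z|\le\rho$, its strip coordinate satisfies $|x|\le\log(2L-1)\le X-\Delta$. By (8) and $\cos\theta\ge\sin\gamma$,
$$-\log|b(z)|\ge\sum_jg_\gamma(\xi_j-x)\ge\sum_j\tilde g(\xi_j-x),\qquad\tilde g(t)=\min\{g_\gamma(t),\gamma\Delta\}\,\mathbf 1_{|t|\le\Delta}.$$
Every interval $I\subseteq[-X,X]$ contains at least $\int_I\eta-1$ of the points $\xi_j$. The superlevel sets of $\tilde g(\cdot-x)$ are such intervals. Integrating over levels in $(0,\gamma\Delta)$ gives
$$\sum_j\tilde g(\xi_j-x)\ge\int\tilde g(t)\eta(x+t)\,dt-\gamma\Delta\ge\eta(x)\int\tilde g-\gamma\Delta.$$
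The last step uses that $\eta$ is convex and $\tilde g$ is even.

It remains to estimate $\int\tilde g$. By (9), $\int g_\gamma=\pi\gamma$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $g_\gamma\le\gamma g_{\pi/2}$. The function
$$g_{\pi/2}(t)=\log\coth(|t|/2)=2\sum_{k\text{ odd}}e^{-k|t|}/k$$
is its own inverse on $(0,\infty)$. Hence
$$\int(g_{\pi/2}-\Delta)_+=\int_{|t|>\Delta}g_{\pi/2}\le\frac{\pi^2}2e^{-\Delta}.$$
Each of the two truncations in $\tilde g$ therefore removes mass at most $\gamma\frac{\pi^2}{2}e^{-\Delta}$, and $\int\tilde g\ge\pi\gamma(1-\pi e^{-\Delta})$.

Since $\pi\gamma\,\eta(x)\le1.5\lambda$ and $1.5\pi\lambda e^{-\Delta}<1$, we conclude that
$$-\log|b(z)|\ge\log\frac1\varepsilon+8\Delta+|x|-1-\gamma\Delta\ge\log\frac1\varepsilon+5\Delta+|x|.$$
By (7), $e^{-|x|}\le\frac\pi\gamma(1-|z|)\le e^\Delta(1-|z|)$, which completes the proof. ∎

## D Proof of Theorem 4.2

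We place eigenvalues on the boundary of the lens, slightly less densely than the zeros in Appendix C. The resulting systems contain a full $\ell_1$ ball of impulse responses. The two lemmas below are proved in Section D.1.

**Lemma D.1.** *There are distinct points $\alpha_1,\dots,\alpha_n\in\Lambda_\gamma$, forming a set closed under conjugation, with $K_-+2\le n\le\lambda^2/\gamma$ and the following property. Let $b$ be their Blaschke product, and let $b^{(j)}$ be $b$ without its $j$-th factor. Then for every $j$,*
$$1-|\alpha_j|\ge\frac{6\lambda}L,\qquad\frac{1-|\alpha_j|^2}{|b^{(j)}(\alpha_j)|}\le\frac{4e^{-6\Delta}}\varepsilon.$$

Let $\mathcal H$ be the space of real sequences $h_i=\sum_jc_j\alpha_j^i$, $i\ge0$, with $c_j\in\mathbb C$ and $0^0=1$. Its real dimension is $n$.

**Lemma D.2.** *Every $h\in\mathcal H$ with $\|h\|_1\le\varepsilon e^{3\Delta}$ is the impulse response $(CA^iB)_{i\ge0}$ of a system in $\mathcal N_\gamma$. It also satisfies $\sum_{i\ge L/3}|h_i|\le\varepsilon/6$.*

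For a convolutional model with impulse response $\hat h$, the input $u_{L-i}=\operatorname{sign}(h_i-\hat h_i)$ produces error $\sum_{i<L}|h_i-\hat h_i|$ at time $L$. In parts (a) and (b) it suffices to show that this sum exceeds $\varepsilon$.

**Part (a).** Let $V\subset\ell_1$ be the span of the filters, extended by zeros. We use the Krein–Krasnosel'skii–Milman theorem [Pin85, Chapter II]: if $\mathcal H,V$ are finite-dimensional subspaces of a normed space and $\dim\mathcal H>\dim V$, then some nonzero $h\in\mathcal H$ has $\operatorname{dist}(h,V)=\|h\|$. Scale this $h$ so that $\|h\|_1=2\varepsilon$. By Lemma D.2 it comes from a system in $\mathcal N_\gamma$, and every $\hat h\in V$ has
$$\sum_{i<L}|h_i-\hat h_i|\ge2\varepsilon-\varepsilon/6>\varepsilon.$$

**Part (b).** Take $h_i=2\varepsilon b_{i+1}$. This sequence is real. Its generating function $2\varepsilon(b(w)-b(0))/w$ is a polynomial of degree less than $n$ divided by $\prod_j(1-\bar\alpha_jw)$. Partial fractions show that $h\in\mathcal H$. By (5), $\|h\|_1\le2\pi n\varepsilon\le\varepsilon e^{3\Delta}$, so Lemma D.2 applies.

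Let $H=(b_{i+j+1})_{i,j\ge0}$, and let $T$ be the lower triangular Toeplitz matrix of $(b_i)$. Since $|b|=1$ on the circle, $HH^\top+TT^\top=I$. The matrix $TT^\top$ is the orthogonal projection onto the sequences whose generating function vanishes at all the $\alpha_j$, a subspace of codimension $n$. Hence the Hankel matrix $2\varepsilon H$ of $h$ has $n$ singular values equal to $2\varepsilon$.

Now let $\hat h$ be the impulse response of an LDS of hidden dimension $K$, including its direct term. Let $\hat H=(\hat h_{i+j})_{i,j<\lfloor L/2\rfloor}$, padded with zeros. Its rank is at most $K+1<n$, so $\|2\varepsilon H-\hat H\|\ge2\varepsilon$. Entries outside the leading block have $i+j\ge\lfloor L/2\rfloor\ge L/3$. Bounding the operator norm by absolute row and column sums gives
$$2\varepsilon\le\|2\varepsilon H-\hat H\|\le\sum_{i<L}|h_i-\hat h_i|+\varepsilon/6.$$
So the sum exceeds $\varepsilon$.

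**Part (c).** By Lemma D.2, the assignment defines a continuous map from the sphere $\{h\in\mathcal H:\|h\|_1=2\varepsilon\}$ to $\mathbb R^K$. Since $K<n$, the Borsuk–Ulam theorem gives a pair $h,-h$ with the same parameter. On the input $u_{L-i}=\operatorname{sign}(h_i)$, their outputs at time $L$ differ by at least $2(2\varepsilon-\varepsilon/6)>2\varepsilon$. The common model fails on one of them. ∎

### D.1 Proofs of Lemmas

*Proof of Lemma D.1.* Set $(\gamma',m)=(\gamma,2)$ if $\gamma\le\pi/2-1/\lambda$, and $(\gamma',m)=(\pi/2,1)$ otherwise. In both cases $1-1/\lambda\le\gamma/\gamma'\le1$. Define
$$\eta(x)=\frac{(\log(1/\varepsilon)+|x|-8\Delta)_+}{m\pi\gamma'},\qquad X=\ell-2\Delta.$$
For each integer $1\le k\le\int_{-X}^X\eta$, let $\xi_k$ be the smallest $x$ with $\int_{-X}^x\eta=k$. By minimality, $\log(1/\varepsilon)+|\xi_k|-8\Delta\ge0$. The points $\alpha_j$ are
$$\tanh\big((\xi_k\pm i(\pi/2-\gamma'))/2\big).$$
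There are $m$ of them for each $k$, and they lie in $\Lambda_{\gamma'}\subseteq\Lambda_\gamma$.

Their number satisfies $n\le m\int_{-X}^X\eta\le\lambda^2/\gamma$. In the other direction,
$$n\ge m\int_{-X}^X\eta-2\ge\frac2{\pi\gamma'}(\ell-2\Delta)\Big(\log\frac{\sqrt L}\varepsilon-9\Delta\Big)-2\ge K_-+2,$$
where the last step uses $(1-1/\lambda)(\ell-2\Delta)\ge\ell-3\Delta$. By (7), $1-|\alpha_j|\ge\gamma e^{2\Delta}/(\pi L)\ge6\lambda/L$.

Fix a point $\alpha_j$, with abscissa $\xi_k$. By (8), the $m$ points with abscissa $\xi_{k'}\ne\xi_k$ together contribute $G(\xi_{k'}-\xi_k)$ to $-\log|b^{(j)}(\alpha_j)|$, where
$$G=g_{\pi/2}-g_{\pi/2-m\gamma'}.$$
For $m=1$ this is immediate. For $m=2$, the two squared moduli at offset $t$ are
$$\frac{\cosh t-1}{\cosh t-\cos2\gamma'}\qquad\text{and}\qquad\frac{\cosh t+\cos2\gamma'}{\cosh t+1},$$
and their product is $e^{-2G(t)}$. In both cases $G$ is even, nonnegative and decreasing in $|t|$. By (9), $\int G=m\pi\gamma'$ and $\int|t|G\le4m\gamma'$.

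Each gap between consecutive abscissas has $\eta$-mass one. Compare the term for $k'$ with the integral over the adjacent gap on the side facing $\xi_k$. Since $\eta$ has Lipschitz constant $1/(m\pi\gamma')$,
$$\sum_{k'\ne k}G(\xi_{k'}-\xi_k)\le\int G(t)\,\eta(\xi_k+t)\,dt\le\log\frac1\varepsilon+|\xi_k|-8\Delta+\frac4\pi.$$
When $m=2$, the conjugate point $\bar\alpha_j$ contributes a further $-\log\cos\gamma\le\log(\pi\lambda/2)\le\Delta$. Altogether,
$$\frac1{|b^{(j)}(\alpha_j)|}\le\frac{e^{|\xi_k|-6\Delta}}\varepsilon.$$
Multiplying by $1-|\alpha_j|^2\le4e^{-|\xi_k|}$ finishes the proof. ∎

*Proof of Lemma D.2.* Let $F_j(w)=b^{(j)}(w)/(1-\bar\alpha_jw)=\sum_iF_{j,i}w^i$. This function vanishes at every $\alpha_k$ with $k\ne j$, so
$$\sum_iF_{j,i}h_i=\sum_kc_kF_j(\alpha_k)=c_j\,\frac{b^{(j)}(\alpha_j)}{1-|\alpha_j|^2}.$$
For $0\le r<1$ and $|t|\le\pi$ we have $|1-re^{it}|\ge\max\{1-r,|t|/\pi\}$. Bounding each Taylor coefficient by the mean of $|F_j|$ on the circle gives
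$$|F_{j,i}|\le1+\log\frac1{1-|\alpha_j|}\le2\lambda.$$
By Lemma D.1,
$$\sum_j|c_j|\le n\cdot2\lambda\cdot\frac{4e^{-6\Delta}}\varepsilon\,\|h\|_1\le\frac{8\lambda^3}\gamma e^{-3\Delta}\le1.$$

Because $h$ is real, conjugate points have conjugate coefficients. Realize a real $\alpha_j$ by a $1\times1$ block with input and output weights of modulus $\sqrt{|c_j|}$. Realize a conjugate pair by $|\alpha_j|$ times a $2\times2$ rotation, with input and output vectors of norm $\sqrt{2|c_j|}$. The resulting matrix $A$ is real and normal, and $\|B\|\|C\|=\sum_j|c_j|\le1$. So the system lies in $\mathcal N_\gamma$.

Finally, since $|\alpha_j|\le1-6\lambda/L$,
$$\sum_{i\ge L/3}|h_i|\le\frac L{6\lambda}\,e^{-2\lambda}=\frac{\varepsilon^2}{6\lambda L}\le\frac\varepsilon6.\qquad∎$$
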